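# How Pure Must an Anchor Be? A Sharp Threshold for Overlapping Community Detection by Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Majmudar and Vavasis recover each community of a weighted mixed membership graph by a linear program anchored at a node that belongs almost entirely to that community. We determine how pure the anchor has to be. With $n$ nodes and $k\to\infty$ heavily overlapping communities, the critical membership is $1/\sqrt{2k\log(n/k)}$. It depends on neither the Dirichlet parameter nor the community interaction matrix. Above this value the program returns the anchor's leading community, with an error whose exponent we find exactly. Below it the program returns an asymptotically constant vector. We deduce the largest overlap that the program tolerates, including the leading constant, and give an algorithm that attains it. With only $n=k^{1+\delta}$ nodes, each spread over order $\sqrt{k}\log^{3/2}k$ communities, the algorithm recovers all memberships with superpolynomially small error.

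## 1 Introduction

In many networks a node takes part in several groups at once. The *Mixed Membership Stochastic Blockmodel (MMSB)* of Airoldi et al. (2008) describes this by a matrix $\Theta\in[0,1]^{n\times k}$ whose row $i$ lists the memberships of node $i$ in $k$ communities. We take the rows to be independent Dirichlet vectors with all parameters equal to $\alpha$. The weighted graph is

$$P=\Theta B\Theta^T$$

for an invertible $k\times k$ matrix $B$. A node has appreciable membership in roughly $\omega:=\alpha k$ communities, and we call $\omega$ the *overlap*.

Majmudar and Vavasis (2020) estimate a column of $\Theta$ by a linear program (LP). Among the nonnegative vectors in the range of $P$ that are at least one at a chosen node, the *anchor*, the LP finds one of smallest sum. Their guarantee requires the anchor to have membership $1-O(1/k)$ in a single community. For fixed $\alpha$, such nodes appear only when $\log n$ is of order $k\log k$. The LP makes sense for any anchor, however, so one may ask how much of this purity it uses.

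**Our Contributions:** We show that the LP has an all-or-nothing transition at purity $(2k\log(n/k))^{-1/2}$. The result holds for all anchors simultaneously, so its negative half covers every rule for choosing them. We also prove matching upper and lower bounds on the error exponent above the transition.

It follows that the LP tolerates overlap up to $\log(n/\sqrt k)\sqrt{2k\log(n/k)}$ and no further. Anchoring at $s$ nodes at once raises this limit by exactly $\sqrt s$. We give an algorithm that reaches the limit without knowing $\alpha$ or $B$. For fixed $\alpha$, the critical number of nodes is given by $\log n=(\alpha^2k/2)^{1/3}$.

**Existing Provable Methods:** Methods that search for the corners of a simplex, such as that of Mao et al. (2017), need pure or nearly pure nodes. So do the improved analyses of successive projection by Jin et al. (2024) and Barbarino and Gillis (2024). In our regime every entry of $\Theta$ tends to zero. Huang and Fu (2019) prove identifiability without pure nodes, under a scattering condition related to Lemma C.1(i) below.

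The tensor method of Anandkumar et al. (2014) allows any overlap and works from an unweighted graph, which is a harder input than ours. Its guarantee requires $n=\tilde\Omega(k^2\omega^2)$ and gives polynomially small error. At $\omega=\sqrt k$ this is about $k^3$ nodes, whereas we need $k^{1+\delta}$. Moment methods also need only polynomially many samples when $\alpha=1$ (Anderson et al., 2013). Our negative results therefore concern the LP and are not information-theoretic.

The closest earlier analysis is that of Spielman et al. (2012) for dictionary learning. They minimize an $\ell_1$-norm over a subspace, anchored at one or two samples. They prove success with $O(\sqrt k)$ nonzero coefficients per sample and failure with $\Omega(\sqrt{k\log k})$. Adamczak (2016) and Błasiok and Nelson (2016) reduced the sample size for a variant to $O(k\log k)$. The competition between a concentrated and a diffuse solution comes from Spielman et al., as does the plan of trying all anchors and then selecting greedily. These works treat symmetric coefficients with exact zeros and do not locate a sharp transition. For Gaussian phase retrieval, a sharp transition in the quality of an LP's anchor is known (Dhifallah et al., 2017).

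Describing a random convex hull by a large deviation rate function goes back to Dyer et al. (1992); see Pafis (2023, 2026) for recent work. General bounds determine the number of points needed to capture a given vector up to a factor of order $k$ (Hayakawa et al., 2023), or give inner approximations of the hull with constant-factor losses (Guédon et al., 2022). Either loss would hide our constant when $n$ is polynomial in $k$.

**Notation:** Column $j$ of $\Theta$ is $\theta_j$, and row $i$, written as a column, is $\theta^i$. The all-ones vector is $\mathbf e$, the coordinate vectors are $\mathbf e_j$, and $\|\cdot\|$ is the Euclidean norm. We write $y_{-j}$ for $y$ with entry $j$ deleted, $\circ$ for the entrywise product, and $x_\pm=\max(\pm x,0)$.

## 2 Proposed Work

### 2.1 Problem Formulation

Fix a constant $A\ge1$ and an integer $s\ge1$. We let $k\to\infty$, with $n$ and $\alpha$ depending on $k$ so that

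$$n\ge k^{1+1/A},\qquad \alpha\le A,\qquad \log^3 n\le A\omega. \tag{1}$$

Put $L:=\log(n/k)$. Then $L\le\log n\le(A+1)L$ and $L^3\le A\omega\le A^2k$.

An *anchor* is a set $S$ of $s$ nodes. Its LP is

$$\min\ \mathbf e^Tx\quad\text{s.t.}\quad x\ge0,\quad \frac1s\sum_{i\in S}x_i\ge 1,\quad x\in\operatorname{range}(P).$$

The case $s=1$ is the LP of Majmudar and Vavasis. An *output* of $S$ is a vector $\hat x=x^*/\mathbf e^Tx^*$ with $x^*$ optimal. We compare outputs with the *community profiles* $\pi_j:=\theta_j/\mathbf e^T\theta_j$.

The memberships of $S$ are $\theta_{Sj}:=\frac1s\sum_{i\in S}\theta_{ij}$, and its *purity* is $p_S:=\max_j\theta_{Sj}$. Our question is:

> *How large must $p_S$ be for the output of $S$ to be a community profile?*

To exclude near ties, set $\gamma:=1/\log^2k$. We say that $j$ *leads* $S$ if $\theta_{Sl}\le(1-\gamma)\theta_{Sj}$ for all $l\ne j$.

### 2.2 LP+Sort Recovery Algorithm

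The algorithm solves every LP and selects among the outputs afterwards. It fixes the scale of the columns from the row sums of $\Theta$, because the largest entry of a column is no longer close to one.

**Algorithm 1 (LP+Sort).** *Input:* $P$, $k$, $s$.

1. Compute an output for every anchor.
2. Scan the outputs in order of decreasing Euclidean norm. Keep an output if its sample correlation with every vector already kept is below $1/2$. Stop when $k$ vectors $\hat x_1,\dots,\hat x_k$ have been kept.
3. Solve $\sum_j z_j\hat x_j=\mathbf e$ and return $\hat\theta_j=z_j\hat x_j$.

Step 1 solves $\binom ns$ LPs, each with $k$ variables and $n+1$ constraints.

## 3 Theoretical Guarantees

Assume (1), fix $\epsilon\in(0,1/2)$, and define

$$p_*:=\frac1{\sqrt{2sk\log(n/k)}},\qquad \omega_*:=\log(n/\sqrt k)\,\sqrt{2sk\log(n/k)}.$$

The positive constants $c,C$ depend only on $A,s,\epsilon$ and may change between occurrences. All $o(\cdot)$ terms are uniform over anchors and outputs. The matrix $B$ is an arbitrary invertible matrix.

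**Theorem 3.1 (Critical purity).** *With probability $1-o(1)$, the following hold for every anchor $S$, every output $\hat x$ of $S$, and every $j\in[k]$.*

*(a) If $p_S\ge(1+\epsilon)p_*$ and $j$ leads $S$, then*

$$\|\hat x-\pi_j\|_1=\left(\frac kn\right)^{\left(1-(p_*/p_S)^2+o(1)\right)/\alpha}\le\exp(-ck^{1/3}).$$

*(b) If $p_S\le(1-\epsilon)p_*$, then $\|\hat x-\mathbf e/n\|_1=o(1)$.*

*(c) If $\theta_{Sj}\le(1-\epsilon)p_*$, then $\|\hat x-\pi_j\|_1\ge c$.*

**Theorem 3.2 (Critical overlap).** *Each of the following holds with probability $1-o(1)$.*

*(a) If $\omega\le(1-\epsilon)\omega_*$, then after relabelling, the vectors returned by LP+Sort satisfy*

$$\max_j\|\hat\theta_j-\theta_j\|_\infty\le\left(\frac kn\right)^{\left(1-(\omega/\omega_*)^2-o(1)\right)/\alpha}\le\exp(-ck^{1/3}).$$

*(b) If $\omega\ge(1+\epsilon)\omega_*$, then all but at most $ke^{-c\omega p_*}=o(k)$ of the profiles are at $\ell_1$-distance at least $c$ from every output of every anchor.*

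For example, let $s=1$ and $n=k^\beta$ with $\beta>1$. The critical overlap is then $(\beta-\frac12)\sqrt{2(\beta-1)k}\,\log^{3/2}k$, and the error in (a) is at most $\exp(-c\sqrt{k/\log k})$.

**Corollary 3.3.** *Let $\alpha$ be fixed, and put $\nu=(\alpha^2k/(2s))^{1/3}$. If $\log n\ge(1+\epsilon)\nu$, then LP+Sort recovers $\Theta$ with entrywise error at most $n^{-c}$. If $\log n\le(1-\epsilon)\nu$, then every output is at $\ell_1$-distance at least $c$ from every profile. Both statements hold with probability $1-o(1)$.*

The proofs rest on two estimates for the cone generated by the rows of $\Theta$. Write

$$k\theta^i=\xi^i/r_i,\qquad r_i=\mathbf e^T\xi^i/k,$$

where the $\alpha\xi_{ij}$ are independent Gamma$(\alpha)$ variables. Each $\xi_{ij}$ has mean $1$ and variance $1/\alpha$. Let $q$ be its distribution function. The associated rate function is

$$J(h):=\alpha\sum_l(h_l-1-\log h_l).$$

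For an anchor $S$, put

$$a:=\frac ks\sum_{i\in S}\theta^i,\quad b:=a-\mathbf e,\quad h^t:=\mathbf e-tb,\quad V_t:=\alpha t^2\|b\|^2,\quad \bar p:=\max(p_S,p_*).$$

Call $t$ *admissible* if $0<t\le2/(k\bar p)$. Every admissible $t$ is $o(1)$.

Informally, the dual LP follows the ray $h^t$ from the centroid away from the anchor until it leaves the cone. The ray meets a face of the orthant at $t\approx1/(kp_S)$. The data fill roughly the region $J\le L$, and $J(h^t)\approx t^2k/(2s)$, so the ray runs out of data at $t\approx1/(kp_*)$. The LP finds a community when the face comes first.

To make this precise we use the dual pair of norms

$$N(y):=\min_{y=y'+y''}\left(\|y'\|_1+\alpha^{-1/2}\|y''\|\right),\qquad N_*(z):=\max\left(\|z\|_\infty,\sqrt\alpha\,\|z\|\right).$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-s-3})$. The event $\mathcal G$, defined in Appendix A, has probability $1-o(1)$.

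**Proposition 3.4 (Inner estimate).** *Fix $\eta\in(0,1)$. Let $d\le k$ and $h\in(0,2]^d$. Let $\zeta^1,\dots,\zeta^m\in\mathbb R^d$ have independent entries with distribution function $q$, where $ke^{J(h)+2\eta L}\le m\le n$. Then w.o.p., for all $y\in\mathbb R^d$,*

$$c\,N(h\circ y)\le(h^Ty)_++2\max_i\,(y^T\zeta^i)_-.$$

**Proposition 3.5 (Outer estimate).** *Fix $\eta\in(0,1)$ and an anchor $S$, and let $j$ maximize $\theta_{Sj}$. Let $t$ and $\delta\in(0,\infty]$ be functions of $(\xi^i)_{i\in S}$. The following implication holds w.o.p. If $\mathcal G$ occurs, $t$ is admissible, $tb_j\le1$, and*

$$nq(\delta)\le ke^{V_t/2-2\eta L},$$

*then no $h'$ with $N_*(h'-h^t)\le1$ is a nonnegative combination of $\{\xi^i:\xi_{ij}\le\delta\}$.*

Appendix A derives Theorem 3.1 from these propositions. Appendix B proves them and bounds the probability of $\mathcal G$. Appendix C proves Theorem 3.2 and Corollary 3.3.

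## 4 Conclusions

The anchored LP succeeds with anchors whose purity tends to zero, and the point at which it stops succeeding is explicit. Our results are asymptotic and, like the guarantees of Majmudar and Vavasis, assume that $P$ is observed exactly. They leave open the critical window, the case of bounded $n/k$, and whether a fast rule such as successive projection finds a good anchor for every community.

## References

- R. Adamczak (2016). A note on the sample complexity of the Er-SpUD algorithm by Spielman, Wang and Wright for exact recovery of sparsely used dictionaries. *JMLR* 17.
- E. Airoldi, D. Blei, S. Fienberg, E. Xing (2008). Mixed membership stochastic blockmodels. *JMLR* 9.
- A. Anandkumar, R. Ge, D. Hsu, S. Kakade (2014). A tensor approach to learning mixed membership community models. *JMLR* 15.
- J. Anderson, N. Goyal, L. Rademacher (2013). Efficient learning of simplices. *COLT*.
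- G. Barbarino, N. Gillis (2024). On the robustness of the successive projection algorithm. arXiv:2411.16195.
- J. Błasiok, J. Nelson (2016). An improved analysis of the ER-SpUD dictionary learning algorithm. *ICALP*.
- O. Dhifallah, C. Thrampoulidis, Y. Lu (2017). Phase retrieval via linear programming: fundamental limits and algorithmic improvements. *Allerton*.
- M. Dyer, Z. Füredi, C. McDiarmid (1992). Volumes spanned by random points in the hypercube. *Random Structures Algorithms* 3.
- O. Guédon, F. Krahmer, C. Kümmerle, S. Mendelson, H. Rauhut (2022). On the geometry of polytopes generated by heavy-tailed random vectors. *Commun. Contemp. Math.* 24.
- S. Hayakawa, T. Lyons, H. Oberhauser (2023). Estimating the probability that a given vector is in the convex hull of a random sample. *Probab. Theory Related Fields* 185.
- K. Huang, X. Fu (2019). Detecting overlapping and correlated communities without pure nodes: identifiability and algorithm. *ICML*.
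- J. Jin, Z. T. Ke, G. Moryoussef, J. Tang, J. Wang (2024). Improved algorithm and bounds for successive projection. arXiv:2403.11013.
- W. Johnson, G. Schechtman (1989). Sums of independent random variables in rearrangement invariant function spaces. *Ann. Probab.* 17.
- M. Ledoux, M. Talagrand (1991). *Probability in Banach Spaces*. Springer.
- J. Majmudar, S. Vavasis (2020). Provable overlapping community detection in weighted graphs. arXiv:2004.07150.
- X. Mao, P. Sarkar, D. Chakrabarti (2017). Estimating mixed memberships with sharp eigenvector deviations. arXiv:1709.00407.
- M. Pafis (2023). Threshold for the expected measure of the convex hull of random points with independent coordinates. arXiv:2303.02465.
- M. Pafis (2026). Cramér transform, half-space depth and threshold phenomena for convex bodies. arXiv:2608.29972.
- D. Spielman, H. Wang, J. Wright (2012). Exact recovery of sparsely-used dictionaries. *COLT*.

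# Appendix

Throughout, $\eta>0$ is small and fixed. The constants $c,C$ never depend on it. A statement proved for every fixed $\eta$ also holds when $\eta\to0$ slowly enough, and this produces the $o(1)$ terms in the theorems.

The symbol $\zeta$ denotes a vector of independent entries with distribution function $q$. The norms $N$ and $N_*$ are monotone in the absolute values of the entries. In dimension at most $k$,

$$N_*(z)\le\sqrt\omega\,\|z\|_\infty,\qquad \max\left(\|y\|_1/\sqrt\omega,\ \|y\|/\sqrt A\right)\le N(y)\le\|y\|_1. \tag{2}$$

For $g\sim$ Gamma$(\beta)$ with $\beta\le2A$, integers $r\ge1$, and $u\ge1$, the Gamma density gives

$$\mathbb Eg^r\le\beta\,r!\,C^r,\qquad c\beta u^{-1}e^{-u}\le\Pr(g\ge u)\le C\beta u^{2A}e^{-u}. \tag{3}$$

Since $\alpha^\alpha$ and $\Gamma(\alpha+1)$ lie between positive constants, it also gives

$$c\delta^\alpha\le q(\delta)\le C\delta^\alpha\qquad(0<\delta\le1). \tag{4}$$

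Finally, let $\psi(u):=-u-\log(1-u)$, so that $J(h)=\alpha\sum_l\psi(1-h_l)$. We have $\psi(u)\le u^2/2$ for $u\le0$. Together with the power series of $\psi$, this gives

$$\psi(u)\le u^2/2+|u|^3\log(e/\sigma)\qquad(u\le1-\sigma,\ 0<\sigma\le1). \tag{5}$$

## A LP Analysis

Let $\mu:=\frac kn\Theta^T\mathbf e$ and $\rho:=e^{-L/3}$. The event $\mathcal G$ consists of the following properties, which are established in Lemma B.3.

- **(G1)** For all $i$: $|r_i-1|\le C\sqrt{L/\omega}$, $\ c\log\omega\le\|\alpha\xi^i\|_\infty\le CL$, and $\|\alpha\xi^i\|_3^3\le C\omega$.
- **(G2)** For all $i,i'$: $\alpha(\xi^i-\mathbf e)^T(\xi^{i'}-\mathbf e)=k\,(1\{i=i'\}+o(1))$.
- **(G3)** $\sqrt\omega\,\|\mu-\mathbf e\|_\infty\le\rho$.
- **(G4)** For all $y\in\mathbb R^k$, the averages over $i$ of $|y^T\xi^i|$, $(y^T\xi^i)_-$ and $|y^T(\xi^i-\mathbf e)|$ are within $\rho N(y)$ of the corresponding expectations for $\zeta$.
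- **(G5)** For all $\lambda\in\mathbb R^n$: $\frac1k\left\|\sum_i\lambda_i(\xi^i-\mathbf e)\right\|_1\ge cN(\lambda)-C\sqrt{L/\omega}\,\|\lambda\|_1$.
- **(G6)** The matrix $M:=\frac\alpha n\sum_i(k\theta^i-\mathbf e)(k\theta^i-\mathbf e)^T-\frac\omega{\omega+1}(I-\mathbf e\mathbf e^T/k)$ satisfies $|y^TMz|\le(o(1)+C\omega\sqrt{L/n})N(y)N(z)$ for all $y,z$.

We work on $\mathcal G$ but never condition on it. Proposition 3.4 is applied conditionally on the rows in $S$, and $\mathcal G$ serves to verify its hypotheses. A union bound then covers all anchors.

**Lemma A.1.** *On $\mathcal G$, every anchor satisfies $c\log\omega\le\omega p_S\le CL$, and $b^T(\xi^i-\mathbf e)\ge0$ for $i\in S$. For admissible $t$,*

$$V_t=2(tkp_*)^2L+o(L).$$

*Every subvector $h$ of $h^t$ whose entries are at least $\gamma$ satisfies $J(h)\le V_t/2+o(L)$.*

*Proof.* The bounds on $p_S$ follow from (G1). By (G2), $\|\xi^i\|\le C\sqrt{k/\alpha}$. Hence $b$ differs from $\frac1s\sum_{i\in S}(\xi^i-\mathbf e)$ by a vector of norm $o(\sqrt{k/\alpha})$. By (G2) again, $\alpha\|b\|^2$ and $\alpha b^T(\xi^i-\mathbf e)$ for $i\in S$ both equal $(1+o(1))k/s$. Since $k/s=2(kp_*)^2L$, the formula for $V_t$ follows.

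By (G1), $\|\alpha b\|_3^3\le C\omega$, so (5) gives

$$J(h)\le V_t/2+C\,(t^2k)(t/\alpha)\log(e/\gamma).$$

Admissibility gives $t^2k\le CL$ and $t/\alpha\le C/\log\omega$. If $\omega\ge k^{1/3}$, then $(t^2k)(t/\alpha)\le CL/\log k$. Otherwise $t^2k\le C\omega^2/k\le Ck^{-1/3}$, and the same bound holds. Finally, $\log(e/\gamma)=o(\log k)$. ∎

Almost surely $\Theta$ has rank $k$, so $P$ and $\Theta$ have the same range. The map $y\mapsto x(y):=\frac kn\Theta y$ is a bijection from

$$\mathcal F:=\{y\in\mathbb R^k:\ y^T\xi^i\ge0\text{ for all }i,\ \ \mu^Ty=1\}$$

onto the probability vectors in that range. By homogeneity, the outputs of $S$ correspond to the maximizers in

$$v:=\max_{y\in\mathcal F}a^Ty. \tag{6}$$

The profile $\pi_j$ corresponds to $y^j:=\mathbf e_j/\mu_j\in\mathcal F$.

**Lemma A.2.** *On $\mathcal G$, $cN(z)\le\|x(z)\|_1\le2\|z\|_1$ for all $z\in\mathbb R^k$. For $y\in\mathcal F$ and $j\in[k]$,*

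$$N(y)\le C,\qquad \mathbf e^Ty=1+o(1),\qquad \|y-y^j\|_1\le3\|y_{-j}\|_1,$$

*and $\|x(y)-\mathbf e/n\|_1\le3N(y)+o(1)$.*

*Proof.* We have $\|x(z)\|_1=\frac1n\sum_i|z^T\xi^i|/r_i$ and $\mathbb E|z^T\zeta|\ge\frac12\mathbb E|z^T(\zeta-\mathbf e)|$. The lower bound now follows from (G1), (G4) and Lemma B.1. The upper bound holds because $\|x(\mathbf e_l)\|_1=\mu_l\le2$.

For $y\in\mathcal F$ we have $\|x(y)\|_1=1$, so $N(y)\le C$. The next two claims follow from $\mu^Ty=1$ and (G3). Lastly, $|n\,x(y)_i-y^T\xi^i|=|1-r_i|\,n\,x(y)_i$. Therefore

$$\|x(y)-\mathbf e/n\|_1\le o(1)+|\mathbf e^Ty-1|+\frac1n\sum_i|y^T(\xi^i-\mathbf e)|,$$

and the last term is at most $3N(y)$ by (G4) and Lemma B.1. ∎

**Lemma A.3.** *With probability $1-o(1)$, for every anchor and every maximizer $y$ in (6),*

$$N\big((\mathbf e-a/(k\bar p))\circ y\big)=o(1).$$

*Proof.* We first show that $v\ge(1-2\eta)k\bar p$. If $p_S\ge p_*/(1+\eta)$, this follows by testing $y^j$, where $j$ maximizes $a_j$.

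Otherwise take $t=(1+\eta)/(kp_*)$. Then $tb_j\le1$, and $V_t/2\ge(1+2\eta)L$ by Lemma A.1. So Proposition 3.5 applies with $\delta=\infty$. The vector $h'=(1+t)\mu-ta$ has $N_*(h'-h^t)\le2\rho$, and hence lies outside the cone generated by the $\xi^i$. Farkas' lemma gives $y'$ with $h'^Ty'<0$ and $y'^T\xi^i\ge0$ for all $i$. Since $\Theta$ has rank $k$, we have $\mu^Ty'>0$ and may scale $y'$ into $\mathcal F$. Then $v\ge a^Ty'>1/t\ge(1-\eta)k\bar p$.

Now take $t=(1-3\eta)/(k\bar p)$ and $h=h^t=(1+t)\mathbf e-ta$. Its entries lie in $[3\eta,2]$, and $J(h)\le(1-3\eta)L$ by Lemma A.1. Proposition 3.4, applied to the $n-s$ rows outside $S$, gives

$$cN(h\circ y)\le\big((1+t)\mathbf e^Ty-tv\big)_+\le5\eta+o(1).$$

Since $0\le\mathbf e-a/(k\bar p)\le h$ entrywise, letting $\eta\to0$ proves the lemma. ∎

**Proof of Theorem 3.1(b) and (c).** In (b), every entry of $\mathbf e-a/(k\bar p)$ is at least $\epsilon$. Thus $N(y)=o(1)$, and Lemma A.2 applies. In (c), entry $j$ is at least $\epsilon$, so $y_j=o(1)$. By Lemma A.2 and (2),

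$$\|\hat x-\pi_j\|_1\ge cN(y-y^j)\ge c\,|y_j-1/\mu_j|\ge c.\qquad∎$$

**Proof of Theorem 3.1(a).** Put $\tau=(p_*/p_S)^2\le1-\epsilon$, and take $\eta<\epsilon/6$. Lemma A.1 gives $\omega p_*\le\omega p_S\le CL$, that is, $\alpha^2k\le CL^3$. Since $\alpha\le A$,

$$L/\alpha\ge ck^{1/3}. \tag{7}$$

In particular, every fixed power of $k$ is $e^{o(L/\alpha)}$.

Let $y$ be a maximizer and $D=\|y-y^j\|_1$. By Lemma A.2 and (2), $cD/\sqrt\omega\le\|\hat x-\pi_j\|_1\le2D$. It therefore suffices to prove

$$\frac{\delta_2}{4k}\le D\le3k\delta_1,\qquad\text{where }\ \delta_1=e^{-(1-\tau-3\eta)L/\alpha},\quad \delta_2=e^{-(1-\tau+3\eta)L/\alpha}. \tag{8}$$

Take $t=1/b_j=(1+o(1))/(kp_S)$ and $h=h^t=(1+t)(\mathbf e-a/a_j)$. Then $h_j=0$, and the other entries lie in $[\gamma,2]$ because $j$ leads $S$. By Lemma A.1,

$$V_t/2=\tau L+o(L),\qquad J(h_{-j})\le\tau L+o(L).$$

*Upper bound.* Let $v_0=a^Ty^j=a_j/\mu_j$ and $h'=(1+t)(\mu-a/v_0)$. Then $h'_j=0$, and $N_*(h'-h)\le4\rho$ by (G3). Also $h'^Ty\le0$, because $v\ge v_0$. Writing $u=h_{-j}\circ y_{-j}$, we obtain

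$$h_{-j}^Ty_{-j}\le4\rho N(y_{-j})\le4\rho\gamma^{-1}N(u)=o(1)\,N(u).$$

Let $R=\{i\notin S:\xi_{ij}\le\delta_1\}$. By (4) and Chernoff's bound, w.o.p.

$$|R|\ge cke^{(\tau+3\eta)L}\ge ke^{J(h_{-j})+2\eta L}.$$

Conditionally on the rows in $S$ and on column $j$, the vectors $\xi^i_{-j}$ with $i\in R$ are independent and have their original law. Feasibility gives $(y_{-j}^T\xi^i_{-j})_-\le\delta_1|y_j|\le C\delta_1$ for $i\in R$. Proposition 3.4 now yields $N(u)\le C\delta_1$. Hence $\|y_{-j}\|_1\le C\sqrt\omega\,\gamma^{-1}\delta_1\le k\delta_1$, and $D\le3k\delta_1$.

*Lower bound.* By LP duality and complementary slackness for (6), $v\mu-a$ is a nonnegative combination of the rows $\xi^i$ with $y^T\xi^i=0$. So is $h''=(1+t)(\mu-a/v)$.

Since $0\le v-v_0\le a_jD$, we have $|a_j/v-a_j/v_0|\le2D$. The upper bound and (7) then give

$$N_*(h''-h)\le4\rho+4\sqrt\omega\,D\le1.$$

By (4), $nq(\delta_2)\le Cke^{(\tau-3\eta)L}\le ke^{V_t/2-2\eta L}$. Proposition 3.5 shows that some row with $y^T\xi^i=0$ has $\xi_{ij}>\delta_2$. As $y_j\ge1/2$ and $\|\xi^i\|_\infty\le kr_i\le2k$,

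$$\delta_2/2\le y_j\xi_{ij}=-y_{-j}^T\xi^i_{-j}\le2kD.$$

This proves (8). ∎

## B Concentration Properties

The first lemma is an inequality of the type studied by Johnson and Schechtman (1989). We give a direct proof.

**Lemma B.1.** *In every dimension, $cN(y)\le\mathbb E|y^T(\zeta-\mathbf e)|\le2N(y)$.*

*Proof.* The upper bound follows from $\mathbb E|\zeta_l-1|\le2$ and $\operatorname{Var}\zeta_l=1/\alpha$.

For the lower bound, choose $z$ with $N_*(z)=1$ and $y^Tz=N(y)$. Let $\chi_l=1\{\zeta_l\ge1+1/\alpha\}$. Its mean $\kappa$ lies in $[c\alpha,\alpha]$, by (3) and Chebyshev's inequality. The Marcinkiewicz–Zygmund inequality states that $\mathbb E|\sum X_l|\ge c\,\mathbb E(\sum X_l^2)^{1/2}$ for independent centered $X_l$. Combining it with Cauchy–Schwarz, and reading $0/0$ as $0$,

$$\mathbb E|y^T(\zeta-\mathbf e)|\ge\frac c\alpha\,\mathbb E\Big(\sum_ly_l^2\chi_l\Big)^{1/2}\ge\frac c\alpha\sum_l|y_lz_l|\ \mathbb E\frac{\chi_l}{(\sum_iz_i^2\chi_i)^{1/2}}.$$

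Condition on $\chi_l=1$ and apply Jensen's inequality. For $z_l\neq0$, the last expectation is at least $\kappa(z_l^2+\kappa\|z\|^2)^{-1/2}\ge\kappa/\sqrt2$. ∎

The next argument is standard; Adamczak (2016) uses a similar one for dictionary learning.

**Lemma B.2.** *Let $X^1,\dots,X^m$ be independent copies of $X\in\mathbb R^d$, where $d\le n$. Suppose $\mathbb E|X_l|^r\le r!\,\sigma^2K^{r-2}$ for all $l$ and all integers $r\ge2$. Let $\phi(x)$ be $x$, $|x|$ or $x_-$. Then w.o.p., for all $y$,*

$$\Big|\frac1m\sum_i\phi(y^TX^i)-\mathbb E\phi(y^TX)\Big|\le C\Big(\sigma\sqrt{\frac Lm}+\frac{KL}m\Big)\|y\|_1.$$

*Proof.* Let $Z$ be $m$ times the supremum of the left side over $\|y\|_1\le1$, and let $\varepsilon_i$ be independent random signs. Inside the expectation of an increasing convex function, symmetrization costs a factor two, and so does removing the contraction $\phi$ (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Thus, for $0<u\le1/(2K)$,

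$$\mathbb Ee^{uZ/4}\le\mathbb E\exp\Big(u\Big\|\sum_i\varepsilon_iX^i\Big\|_\infty\Big)\le2d\,e^{2m\sigma^2u^2}.$$

Apply Markov's inequality with $u=\min\big(\sqrt{L/(m\sigma^2)},\,1/(2K)\big)$. ∎

**Lemma B.3.** $\Pr(\mathcal G)=1-o(1)$.

*Proof.* The Dirichlet moment formula shows that each mixed moment of $k\theta^i$ is at most the corresponding moment of $\xi^i$. By (3), the vectors $\xi^i$, $\xi^i-\mathbf e$ and $k\theta^i$ therefore satisfy the hypothesis of Lemma B.2 with $\sigma^2=K=C/\alpha$.

Averaging over the $n$ rows gives deviations of at most $C\sqrt{L/(\alpha n)}\,\|y\|_1$. Since $\sqrt\omega\sqrt{L/(\alpha n)}=\sqrt L\,e^{-L/2}=o(\rho)$, this proves (G3) and (G4). Averaging over the $k$ columns gives the bound on $r_i$ and, with Lemma B.1, (G5).

By (3), w.o.p. every $\alpha\xi_{ij}$ is at most $CL$. Each is at least $\frac14\log\omega$ with probability at least $\alpha\omega^{-1/3}$. So a given row has no such entry with probability at most $\exp(-\omega^{2/3})\le\exp(-cL^2)$.

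Let $g\sim$ Gamma$(\beta)$ with $\beta\in\{\alpha,2\alpha\}$. By (3), the variables $g^3\,1\{g\le CL\}$ and $(g-\beta)^2\,1\{g\le CL\}$ satisfy the hypothesis of Lemma B.2 with $\sigma^2=C\alpha$, and with $K=CL^2$ and $K=CL$ respectively. Truncation changes their means by $o(\alpha)$. For $k$ independent copies we get, w.o.p.,

$$\sum_l g_l^3\le C(\omega+L^3),\qquad \sum_l(g_l-\beta)^2=k\beta+o(\omega)+O(\sqrt{\omega L}+L^2).$$

As $L^3\le A\omega$, the first bound completes (G1). Applying the second to $\alpha\xi^i$ and to $\alpha(\xi^i+\xi^{i'})$ gives (G2) by polarization.

For (G6), the Dirichlet covariance formula gives $\mathbb EM=0$. The variable $\alpha(k\theta_{il}-1)(k\theta_{il'}-1)$ has second moment at most $C$ if $l\ne l'$, and at most $C/\alpha$ if $l=l'$. It is w.o.p. at most $CL^2/\alpha$ in absolute value. By Cauchy–Schwarz, truncating at that level changes its mean by at most $1/n$. Lemma B.2 then gives

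$$|M_{ll}|=o(1),\qquad |M_{ll'}|\le C\big(\sqrt{L/n}+L^3/(\alpha n)\big)\quad(l\ne l').$$

Bound the diagonal part of $y^TMz$ using $\|y\|\|z\|$ and the rest using $\|y\|_1\|z\|_1$. Then (2) and $\omega L^3/(\alpha n)=L^3e^{-L}=o(1)$ give (G6). ∎

**Lemma B.4.** *Let $h\in(0,2]^d$ with $J(h)\le L$. Let $f$ be the density of the law of $h\circ\zeta$ with respect to that of $\zeta$. Put $W=e^{J(h)+\eta L}$ and $w=f\cdot1\{f\le W\}$. For large $k$, uniformly in $h$ and $y$,*

$$cN(h\circ y)\le(h^Ty)_++\mathbb E\big[w(\zeta)\,(y^T\zeta)_-\big].$$

*Proof.* The Gamma density gives $\log f(h\circ\zeta)=J(h)+Y$, where $Y=\alpha(h-\mathbf e)^T(\zeta-\mathbf e)$. Since $x-1-\log x\ge(x-1)^2/4$ on $(0,2]$, we have $\mathbb EY^2=\alpha\|h-\mathbf e\|^2\le4L$. So $\chi:=1\{Y>\eta L\}$ has mean $o(1)$.

Weighting the law of $\zeta$ by $\zeta_l$ adds an independent standard exponential variable to $\alpha\zeta_l$. Under the weighted law $Y$ has second moment at most $4L+2$. Hence $\mathbb E[\chi\zeta_l]=o(1)$, and so $\mathbb E[\chi\,|\zeta_l-1|]=o(1)$, uniformly in $l$.

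Let $u=h\circ y$, and split $u=u'+u''$ as in the definition of $N$. Use the preceding bound for $u'$ and Cauchy–Schwarz for $u''$. This gives $\mathbb E[\chi\,|u^T(\zeta-\mathbf e)|]=o(1)N(u)$. Since $u^T(\zeta-\mathbf e)$ is centered,

$$\mathbb E\big[w(\zeta)(y^T\zeta)_-\big]=\mathbb E\big[(1-\chi)(u^T\zeta)_-\big]\ge\tfrac12\mathbb E|u^T(\zeta-\mathbf e)|-o(1)N(u)-(\mathbf e^Tu)_+.$$

Now use Lemma B.1 and $\mathbf e^Tu=h^Ty$. ∎

**Proof of Proposition 3.4.** The hypothesis forces $J(h)\le L$. With $w,W$ as in Lemma B.4, define $X^i_l=w(\zeta^i)\zeta^i_l/h_l$ and $u=h\circ y$. Then $u^TX^i=w(\zeta^i)\,y^T\zeta^i$ and $\mathbb E(X^i_l)^r\le W^{r-1}\mathbb E\zeta_l^r$.

Apply Lemma B.2 with $\sigma^2=K=CW/\alpha$. Since $WkL/m\le Le^{-\eta L}=o(1)$ and $\|u\|_1\le\sqrt\omega N(u)$, w.o.p. for all $y$,

$$\mathbb E\big[w(\zeta)(y^T\zeta)_-\big]\le\frac1m\sum_iw(\zeta^i)(y^T\zeta^i)_-+o(1)N(u).$$

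The same lemma, applied to the scalars $w(\zeta^i)$ with $\sigma^2=K=W$, gives $\frac1m\sum_iw(\zeta^i)\le2$ w.o.p. Substitute both bounds into Lemma B.4. ∎

**Proof of Proposition 3.5.** We show that few rows lie far out in the direction of the ray, whereas any representation of $h'$ must spread its weight over many rows.

Condition on the rows in $S$, and write $h=h^t$ and $V=V_t$. We may assume the hypotheses on $t$ and $\delta$. By Lemma A.1 we may also assume that $V\le9L$ and that $b^T(\xi^i-\mathbf e)\ge0$ for $i\in S$. Put

$$R=\{i:\xi_{ij}\le\delta\},\qquad Y_i=\alpha(h-\mathbf e)^T(\xi^i-\mathbf e),\qquad T=V-\eta L.$$

Then $Y_i\le0$ for $i\in S$.

Let $i\notin S$. Since $0\le h_j\le1$, coordinate $j$ contributes at most $A$ to $Y_i$. The remainder $Y_i'$ is independent of $\xi_{ij}$. We have $h_l-1\le t$ for all $l$, and $\psi(u)\le u^2/(2(1-t))$ for $u\le t$. Therefore

$$\log\mathbb Ee^{Y_i'}=\alpha\sum_{l\ne j}\psi(h_l-1)\le V/2+o(L).$$

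By Markov's inequality, w.o.p. $Y_i\le CL$ for all $i$. Moreover, the expected number of $i\in R\setminus S$ with $Y_i>T$ is at most

$$nq(\delta)\,e^{V/2-T+o(L)}\le ke^{-\eta L+o(L)}.$$

Since $kL^{-3/2}\ge cL^{3/2}$, Chernoff's bound shows that this number is w.o.p. at most $kL^{-3/2}$. Consequently the vector with entries $z_i=(Y_i-T)_+\,1\{i\in R\}$ satisfies

$$N_*(z)\le C\sqrt\omega\,L^{1/4}. \tag{9}$$

Now suppose that $\mathcal G$ occurs and $h'=\sum_i\lambda_i\xi^i$, where $\lambda\ge0$ is supported on $R$ and $N_*(h'-h)\le1$. Then

$$\|h'-\mathbf e\|_1\le\sqrt{k/\alpha}\,(\sqrt V+1)\le Ck\sqrt{L/\omega}.$$

Since $\mathbf e^Th'/k=\sum_i\lambda_ir_i$, property (G1) gives $\Lambda:=\sum_i\lambda_i=1+O(\sqrt{L/\omega})$. Applying (G5) to $\sum_i\lambda_i(\xi^i-\mathbf e)=h'-\Lambda\mathbf e$ gives $N(\lambda)\le C\sqrt{L/\omega}$. With (9),

$$\sum_i\lambda_iY_i\le\Lambda T+N(\lambda)N_*(z)\le V-\eta L+o(L).$$

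On the other hand, $h-\mathbf e$ is orthogonal to $\mathbf e$, so

$$\sum_i\lambda_iY_i=\alpha(h-\mathbf e)^T(h'-\mathbf e)\ge V-\sqrt V=V-o(L).$$

These bounds are incompatible for large $k$. ∎

## C Proof of the Recovery Theorem

We first justify the sorting step. Assume $\omega\le\omega_*$, so that $\omega\sqrt{L/n}\le CL^2e^{-L/2}=o(1)$. Define

$$Q(y,z):=\frac{\omega+1}{\omega}\cdot\frac\alpha n\sum_i y^T(k\theta^i-\mu)\,(k\theta^i-\mu)^Tz.$$

This is a fixed multiple of the sample covariance of $x(y)$ and $x(z)$. Sorting outputs by Euclidean norm is therefore the same as sorting by $Q(y):=Q(y,y)$.

By (G3) and (G6),

$$Q(y,z)=y^Tz-(\mathbf e^Ty)(\mathbf e^Tz)/k+o(1)N(y)N(z).$$

For $y,z\in\mathcal F$ we have $|\mathbf e^T(y-z)|\le\rho N(y-z)$. Using Lemma A.2 and $Q(y)-Q(z)=Q(y-z,y+z)$, we get

$$Q(y,z)=y^Tz+o(1),\qquad Q(y)-Q(z)=\|y\|^2-\|z\|^2+o(1)N(y-z). \tag{10}$$

**Lemma C.1.** *Let $\omega\le\omega_*$ and $\delta_0=e^{-(1-3\eta)L/\alpha}$. With probability $1-o(1)$, the following hold for all $y\in\mathcal F$.*

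*(i) If $\|y\|\ge1-o(1)$, then $\|y-\mathbf e_j\|=o(1)$ for some $j$.*

*(ii) If $\|y-\mathbf e_j\|=o(1)$, then $\|y-y^j\|_1\le k\max\big(\delta_0,\ Q(y^j)-Q(y)\big)$.*

*Proof.* (i) Take $h=\mathbf e-(1-1/L)\,y/\|y\|$. Its entries lie in $[1/L,2]$, and $J(h)\le C\log L$ by (5). Feasibility and (G4) give

$$\mathbb E(y^T\zeta)_-\le\rho N(y)\le\rho L\,N(h\circ y).$$

Lemma B.4 is deterministic, so it applies to this $h$. Use it with $1/10$ in place of $\eta$, so that $W\rho L=o(1)$. We obtain

$$0<cN(h\circ y)\le\big(\mathbf e^Ty-(1-1/L)\|y\|\big)_+.$$

Thus $\|y\|=1+o(1)$ and $\|h\circ y\|=o(1)$. Some $h_j$ is therefore $o(1)$, which means $y_j\ge(1-o(1))\|y\|$. This proves (i).

(ii) For each $j$, w.o.p. at least $ke^{2\eta L}$ rows have $\xi_{ij}\le\delta_0$. Apply Proposition 3.4 to these rows with coordinate $j$ deleted and $h=\mathbf e$. Put $\beta=\mu_{-j}^Ty_{-j}=1-\mu_jy_j=o(1)$. Since $\mathbf e^Ty_{-j}\le\beta+\rho N(y_{-j})$, we get

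$$N(y_{-j})\le C(\beta_++\delta_0).$$

If $\beta\le\delta_0$, then $\|y-y^j\|_1\le C\sqrt\omega\,\delta_0\le k\delta_0$. Otherwise $N(y-y^j)\le C\beta$, so $\|y-y^j\|_1\le k\beta$. In that case

$$\|y\|^2-\|y^j\|^2=(\beta^2-2\beta)/\mu_j^2+\|y_{-j}\|^2=-(2+o(1))\beta,$$

and (10) gives $\beta\le Q(y^j)-Q(y)$. ∎

**Proof of Theorem 3.2(a).** *Every community has a good anchor.* Note that $n\alpha=\omega e^L$. Set

$$u=\log(n\alpha)-\eta L,\qquad u'=\log\omega+\eta L.$$

Then $u\le CL$ and $u'/u\le1-c$. By (3), a given node has $\alpha\xi_{ij}\ge u$ and $\alpha\xi_{il}\le u'$ for all $l\ne j$ with probability at least $ce^{\eta L}/(nL)$. So w.o.p. each $j$ has $s$ such nodes. They form an anchor $S_j$ led by $j$, with $p_{S_j}\ge(1-o(1))u/\omega$. Thus

$$\frac{p_*}{p_{S_j}}\le(1+2\eta)\frac{\omega p_*}{\log(n\alpha)}=(1+2\eta)\,\frac\omega{\omega_*}\cdot\frac{\log(n/\sqrt k)}{\log(n\alpha)}.$$

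If $\alpha\ge k^{-1/2}$, the last factor is at most one. Otherwise $\omega p_*=o(1)$. In both cases $p_*/p_{S_j}\le\omega/\omega_*+2\eta$.

Let $\tilde y^j\in\mathcal F$ correspond to the computed output of $S_j$. Apply Theorem 3.1(a) with $\epsilon/2$, use Lemma A.2 and (7), and let $\eta\to0$. This gives

$$\|\tilde y^j-y^j\|_1\le\Delta:=(k/n)^{(1-(\omega/\omega_*)^2-o(1))/\alpha}.$$

*The scan keeps one accurate vector per community.* By (10), $Q(\tilde y^j)\ge Q(y^j)-C\Delta=1-o(1)$. By Lemma C.1(i), every output ranked no later than the last of the $\tilde y^j$ corresponds to a point within $o(1)$ of a coordinate vector. By (10), two such outputs have correlation $1-o(1)$ if that coordinate vector is the same, and $o(1)$ otherwise.

The scan therefore keeps exactly one point $\hat y^j$ near each $\mathbf e_j$, and $Q(\hat y^j)\ge Q(\tilde y^j)$. Lemma C.1(ii) gives

$$\|\hat y^j-y^j\|_1\le\Delta':=k\delta_0+Ck\Delta.$$

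*Rescaling.* Since $\Theta\mathbf e=\mathbf e$, Step 3 solves $\sum_jz_j'\hat y^j=\mathbf e$, where $z'=kz/n$. The matrix of this system is entrywise within $\Delta'$ of $\operatorname{diag}(\mu)^{-1}$, and $k\Delta'=o(1)$. So it is invertible and $\|z'-\mu\|_\infty\le Ck\Delta'$. Hence

$$\|\hat\theta_j-\theta_j\|_\infty=\|\Theta(z_j'\hat y^j-\mathbf e_j)\|_\infty\le Ck\Delta'.$$

By (7), the powers of $k$ are absorbed into the $o(1)$ term of the exponent. Letting $\eta\to0$ in $\delta_0$ completes the proof. ∎

**Proof of Theorem 3.2(b).** Let $u=\omega p_*\ge(1+\epsilon)\log(n/\sqrt k)$. Then $n\alpha=(n/\sqrt k)\,u\sqrt{2sL}$ and $L\le u$. Call $j$ *exceptional* if $\alpha\xi_{ij}\ge(1-\epsilon/2)u$ for some $i$. By (3), this has probability at most

$$Cu^{2A+2}\exp\Big(\frac u{1+\epsilon}-\Big(1-\frac\epsilon2\Big)u\Big)\le e^{-2cu}.$$

By Markov's inequality, with probability $1-o(1)$ at most $ke^{-cu}$ communities are exceptional. For every other $j$, property (G1) gives $\theta_{Sj}\le(1-\epsilon/3)p_*$ for all $S$. Apply Theorem 3.1(c) with $\epsilon/3$. ∎

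**Proof of Corollary 3.3.** Note that $\omega=\sqrt{2sk\nu^3}$. If $\log n\ge(1+\epsilon)\nu$, then $\log k=o(\log n)$. Hence $\omega_*\ge(1-o(1))(1+\epsilon)^{3/2}\omega$, and Theorem 3.2(a) applies with $\epsilon/2$.

If $\log n\le(1-\epsilon)\nu$, then $\omega_*\le(1-\epsilon)^{3/2}\omega$, and Theorem 3.2(b) applies. Here $\omega p_*=\alpha\sqrt{k/(2sL)}\ge\nu$, so the number of exceptions is at most $ke^{-c\nu}<1$ for large $k$. ∎
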